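# Relational Learning from Unaligned Modalities: The Limits of Data Fusion in Hypergraph Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Fang, Lin and Liu (2024) model pre-training as the recovery of a weighted hypergraph from sampled hyperedges. They show that the samples of two modalities add up once their entities are aligned. *How much of this gain survives without the alignment?* We consider $M$ modalities, each with $N$ samples from an unknown relabeling of one hypergraph with $n$ nodes, at most $m$ hyperedges ($m\ge n$) and arbitrary weights. For fixed $\gamma\in(0,1)$, large $n$ and $M\le\exp(n^{1-\gamma})$, we prove that the minimax $\ell_1$ error up to isomorphism has order

$$\min\Big\{1,\ \sqrt{\tfrac{m}{MN}}+\sqrt{\tfrac{\min\{m,\,n\log n\}}{N}}\Big\}.$$

In this range, fusion saturates at about $m/(n\log n)$ modalities, and it gains only a constant factor if $m\le n\log n$. Even infinitely many modalities leave an error of $n/N$, up to logarithmic factors, when $n\le N\le cm$, $m$ is polynomial in $n$, and hyperedges of logarithmic size are allowed.

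## 1 Introduction

Chen et al. (2024) describe the world as a weighted hypergraph whose nodes are entities and whose hyperedges are relations. A modality renames the entities and supplies random hyperedges. They show that $\tilde\Theta(m/\epsilon^2)$ samples are the price of learning $m$ relations to a small error $\epsilon$. Their Proposition 6.1 lets two modalities share this price, provided that the entity alignment is already known.

They also observe that alignment is possible without labeled pairs when each modality has sufficient data, and that the framework extends to more modalities. This suggests dropping the proviso. The question matters most when there are many small sources, such as low-resource languages or separately anonymized databases. Each source needs the others in order to learn the world, but it may be too small to be matched with them. *Can many unaligned modalities make up for having few samples in each?*

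We study two aspects of this question. 1) Identification: what is determined by infinitely many modalities of $N$ samples each? 2) Data efficiency: how does the error depend on the number $M$ of modalities?

With known alignments, pooling gives error at most $\sqrt{m/(MN)}$, which tends to zero even for $N=1$. Without them, the error stops at a floor that depends on the number $n$ of entities. It stays there until $M$ is nearly exponential in $n$. Entity correspondences therefore have a statistical value, in addition to the computational value discussed by Chen et al.

Our contributions concern worlds with arbitrary weights and $m\ge n$:

- We determine the minimax error up to a constant factor for $M\le\exp(n^{1-\gamma})$, with $\gamma$ fixed and $n$ large. For small $\epsilon$, each modality needs $\Theta\big((m/M+\min\{m,n\log n\})/\epsilon^2\big)$ samples. Graphs already force the second term.
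- We show that the error is $\Omega(\min\{1,\sqrt{n/N}\})$ for all $M\le e^{cn}$, even for graphs whose weights differ by at most a constant factor.
- We show that the error tends to $\tilde\Theta(n/N)$ as $M\to\infty$, when $n\le N\le cm$, $m$ is polynomial in $n$, and hyperedges of logarithmic size are allowed.

The lower bounds hold for every algorithm. The upper bounds are information-theoretic, and we have not optimized constants.

## 2 Related Work

**Hypergraph Recovery.** The lower bound of Chen et al. (2024, Theorem 5.2) concerns one modality and an error measured with fixed node labels. Later analyses of masked prediction study how learned conditionals determine a joint distribution (Li et al., 2024; Cai & Shi, 2026). These also use a fixed vocabulary. The obstruction studied here lies in the data and does not depend on the training objective.

**Combinatorial Statistics.** Vassaux & Massoulié (2025) and Ameen & Hajek (2026) study thresholds for aligning several correlated random graphs. Failure of alignment does not by itself prevent learning up to isomorphism. The closest worst-case result is due to McGregor & Sengupta (2024): exact reconstruction from unlabeled, edge-subsampled copies can require $e^{\Omega(n)}$ copies. Their two graphs, one cycle and a pair of cycles, are at distance $O(1/n)$ in our metric. Our hard pairs can be at constant distance, and they yield a sharp rate.

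**Orbit Recovery.** For cyclic shifts of a random Gaussian signal, Romanov et al. (2021) locate a transition where the signal-to-noise ratio is proportional to the logarithm of the group size. Our term $n\log n\approx\log n!$ is an analogue. Their lower bounds below the transition are polynomial in the dimension, whereas ours are nearly exponential in $n$. The idea of hiding a phase from low-order moments is familiar from multi-reference alignment (Bandeira et al., 2020).

**Graph Isomorphism and Reconstruction.** Our outer construction adapts the parity construction of Cai et al. (1992), in the robust form based on random 3XOR (O'Donnell et al., 2014). Our identification upper bound plays exponential growth against $n!$, as in Müller (1977) and Barvinok (2002). We add an entropy comparison to handle arbitrary weights.

**Distribution Estimation.** Our finite-sample estimator uses the minimum-distance method of Yatracos (1985). The logarithm in our lower bound is related to the difficulty of learning $k$ Gaussians at separation $o(\sqrt{\log k})$ (Regev & Vijayaraghavan, 2017). Here each component occurs a fixed number of times, so we must compare sums of independent categorical vectors. Moment matching for such sums is an established method (Daskalakis et al., 2015). We prove the version we need directly.

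## 3 Preliminary

**Hypergraph.** We identify a weighted hypergraph on $[n]$ with its weight vector $w$, indexed by the nonempty subsets of $[n]$. Its *rank* is the largest size of a hyperedge. Its *range ratio* is the ratio of its largest to its smallest positive weight. A permutation $\sigma\in S_n$ acts by $(\sigma w)(\sigma(e))=w(e)$. We use the pseudometric

$$d_{\cong}(w,w')=\min_{\sigma\in S_n}\|\sigma w-w'\|_1 .$$

The condition $d_\cong(\hat w,w)\le\epsilon$ is $\epsilon$-approximate relational learning in the sense of Chen et al. (2024, Definition 4.4).

**Notation.** Logarithms are natural, and TV is total variation distance. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants. Throughout, $2\le r\le n$. We use two standard facts.

- **(F1)** If $\mathrm{TV}(\nu_0,\nu_1)\le p<1$, there are distributions $\nu,\nu_0',\nu_1'$ with $\nu_i=(1-p)\nu+p\nu_i'$ for $i=0,1$.
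- **(F2)** A Hamming ball of radius $k/16$ in $\{0,1\}^k$ has at most $2^{0.34k}$ points.

## 4 Unaligned Hypergraph Recovery Framework

**Abstraction 4.1 (World).** The world belongs to the class $\mathcal W_r$ of weighted hypergraphs on $[n]$ with total weight one, at most $m$ hyperedges and rank at most $r$. Isolated nodes are allowed, and the range ratio is unrestricted.

**Abstraction 4.2 (Unaligned Data Generation).** Modality $i\in[M]$ has an unknown perception mapping $\phi_i\in S_n$. Its dataset $D_i$ consists of $N$ samples from $\phi_iw$. All $MN$ samples are independent.

**Definition 4.3 (Fusion Risk).** Let

$$R_r(M,N)=\inf_{\mathcal A}\ \sup_{w\in\mathcal W_r,\ \phi_1,\dots,\phi_M}\mathbb E\,d_\cong\big(\mathcal A(D_1,\dots,D_M),w\big).$$

This risk is nonincreasing in $M$, and we write $R_r(\infty,N)$ for its limit.

The infimum is over all randomized algorithms. It includes masked modeling followed by any testing algorithm, with any masking strategy and any number of masks per sample.

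Let $P_w$ denote the law of $N$ samples from $\sigma w$, where a single uniform $\sigma\in S_n$ is used for all $N$ samples. If the perception mappings are independent and uniform, the datasets are independent draws from $P_w$.

## 5 Main Results for Unaligned Relational Learning

### 5.1 Identification

We begin with an unlimited supply of modalities.

**Theorem 5.1 (Limits of Identifiability).**

(a) For all $m,N\ge1$,
$$R_r(\infty,N)\le\frac{17\,n\log n\,\sqrt{\log(1+m)}}{N}.$$

(b) If $n\le N\le\min\{cm,e^{c\sqrt n}\}$ and $r\ge C\log(2N/n)$, then
$$R_r(\infty,N)\ge\frac{c\,n}{N\log^2(2N/n)}.$$

(c) If $n\le N\le c\min\{m,n^2\}$, then $R_2(\infty,N)\ge c\,(n/N)^2$.

Parts (a) and (b) match up to logarithmic factors in $n$ when $m$ is polynomial in $n$. Parts (b) and (c) show that infinite data need not identify the world once they are divided among unaligned modalities. Their proofs construct non-isomorphic worlds with exactly the same law $P_w$. All proofs are in Appendix A.

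### 5.2 Data Efficiency

Our main lower bound shows that improving on the order $\sqrt{n/N}$ requires exponentially many modalities.

**Theorem 5.2 (Lower Bound for Fusion).** Let $m\ge n$, $N\ge 1$, $1\le t\le cn$ and $M\le e^t$. Then

$$R_2(M,N)\ge c\min\Big\{1,\sqrt{\frac{\min\{m,\ n\log(n/t)\}}{N}}\Big\}.$$

The bound holds even if the world is known to be one of two graphs of range ratio at most $64\sqrt{n/t}$.

The proof starts with two small bipartite graphs. The weights around each node on the larger side encode a binary word. One graph uses all words, and the other uses only the words of a linear code. The graphs are far apart under every relabeling, yet their unlabeled samples are close in distribution. We then attach many copies to a system of parity constraints. This keeps a constant fraction of the distance and makes the total variation exponentially small in the number of copies.

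**Theorem 5.3 (Upper Bound for Fusion).** For all $m,M,N\ge1$,

$$R_r(M,N)\le\min\Big\{2,\ \sqrt{\frac mN},\ 6\sqrt{\frac m{MN}}+7\sqrt{\frac{n\log n}N}\Big\}.$$

The estimator pools half of the data under every possible alignment and uses the other half to choose among the results. These two theorems, together with Fano's inequality, give the minimax rate.

**Theorem 5.4 (Minimax Rate).** Fix $\gamma\in(0,1)$ and let $n$ be sufficiently large in terms of $\gamma$. Suppose that $n\le m\le\sum_{k=1}^r\binom nk$, $N\ge1$ and $1\le M\le\exp(n^{1-\gamma})$. Then

$$c\sqrt\gamma\,\rho\le R_r(M,N)\le7\rho,\qquad \rho=\min\Big\{1,\ \sqrt{\frac m{MN}}+\sqrt{\frac{\min\{m,n\log n\}}N}\Big\}.$$

Theorem 5.4 says how far sample sizes remain additive without an alignment. If each modality has $Cn\log n/\epsilon^2$ samples, a total of $Cm/\epsilon^2$ suffices, as it does for aligned data. Within the range of the theorem, modalities beyond the first $\lceil m/(n\log n)\rceil$ improve the worst-case error by only a constant factor. For $m\le n\log n$, one modality attains the same order of error as $\exp(n^{1-\gamma})$ of them.

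## 6 Conclusion and Outlook

In the worst case, unaligned modalities can share the cost of learning relations only after each has paid a cost set by the number of entities. We determined both costs up to constants for $M\le\exp(n^{1-\gamma})$, and showed that an error remains even as $M\to\infty$.

Three questions remain open. We do not know the rate between $M=e^{cn}$ and $M=\infty$. For graphs, Theorem 5.1 leaves a gap between $(n/N)^2$ and $\tilde O(n/N)$. Finally, our estimator searches over all alignments, and we do not know which structural assumptions permit efficient fusion.

## A Proof

### A.1 A Common Construction for the Lower Bounds

**Lemma A.1.** For $w,w'\in\mathcal W_r$,
$$R_r(M,N)\ge\tfrac12\,d_\cong(w,w')\big(1-M\,\mathrm{TV}(P_w,P_{w'})\big).$$

*Proof.* Take the $\phi_i$ independent and uniform. The two laws of the data have a common part of mass at least $1-M\,\mathrm{TV}(P_w,P_{w'})$. For any output, the two losses sum to at least $d_\cong(w,w')$. Integrate over the common part. ∎

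Set $\alpha=10^{-6}$. The next lemma is the usual expansion property of random 3XOR.

**Lemma A.2.** For $J\ge6$ and $s=\lfloor J/2\rfloor$, there is $\Lambda\in\mathbb F_2^{J\times s}$ with three ones in each row such that every set of at most $\alpha J$ rows is linearly independent. Moreover, some $x^*\in\mathbb F_2^J$ differs from every $\Lambda y$ in more than $J/16$ coordinates.

*Proof.* Choose the supports of the rows as independent uniform triples. If $k\le\alpha J$ rows sum to zero, their supports lie in a set of $l=\lfloor3k/2\rfloor$ columns. Since $s\ge J/3$, the probability that this happens for some $k$ rows is at most

$$\binom Jk\binom sl\Big(\frac ls\Big)^{3k}\le\Big(\frac{eJ}k\Big)^k\Big(\frac{3ek}{2s}\Big)^{3k/2}\le\big(120\sqrt{k/J}\big)^k\le8^{-k}.$$

These bounds sum to less than one. By (F2), at most $2^{J/2}2^{0.34J}<2^J$ points lie within distance $J/16$ of the image of $\Lambda$. ∎

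**Definition A.3 (Gadget).** A gadget consists of:

- a hypergraph $(U,F)$ with $f=|F|$ hyperedges;
- a set $U_0\subseteq U$ of *ports*, such that each hyperedge contains exactly one port and each port lies in $f/|U_0|$ hyperedges;
- a group $\Gamma$ of permutations of $U$ that preserve $F$ and $U_0$;
- two weightings $A,B:F\to[1,2]$, extended by zero outside $F$.

The gadget is *$\eta$-separated* if every map $\psi:U\to U$, injective or not, satisfies
$$\sum_{e\in F}|B(e)-A(\psi(e))|\ge\eta f.$$

It *matches moments below $q$* if every monomial of degree less than $q$ has the same expectation at $\tau A$ as at $\tau B$, for uniform $\tau\in\Gamma$.

Let $\Pi_\lambda(A)$ be the law of the counts obtained by drawing a uniform $\tau\in\Gamma$ and then independent variables $\mathrm{Poi}(\lambda(\tau A)(e))$, $e\in F$. Define $\Pi_\lambda(B)$ in the same way.

**Lemma A.4 (Amplification).** Take an $\eta$-separated gadget of rank at most $r$, with $\eta\le1$. Let $J\ge6$ satisfy $17J|U|\le n$ and $68Jf\le m$. Then there are $w,w'\in\mathcal W_r$ of range ratio at most $64f$ such that:

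(i) $d_\cong(w,w')\ge\eta/40000$.

(ii) If the gadget matches moments below $q$ and $N\le\alpha Jq$, then $P_w=P_{w'}$.

(iii) If $\mathrm{TV}(\Pi_\lambda(A),\Pi_\lambda(B))\le\alpha/16$ for $\lambda=2N/(Jf)$, then $\mathrm{TV}(P_w,P_{w'})\le2e^{-\alpha J/6}$.

*Proof.* Take $\Lambda$ and $x^*$ from Lemma A.2, and let $v_{j1},v_{j2},v_{j3}$ be the positions of the ones in row $j$. The nodes are *literals* $(v,0),(v,1)$ for $v\in[s]$, *hubs* $(j,a)$ for $j\in[J]$ and $a\in\mathbb F_2^3$, and one copy $U_{j,a}$ of $U$ for each hub.

For $x\in\mathbb F_2^J$, define an unnormalized weighting $W_x$. Its hyperedges are divided into $J$ blocks, and block $j$ contains the following.

| Kind | Hyperedges | Weight |
|---|---|---|
| gadget | a copy of $F$ on each $U_{j,a}$ | $A$ if $a_1+a_2+a_3=x_j$, otherwise $B$ |
| spoke | $\{(j,a),u\}$ for each port $u\in U_{j,a}$ | $4f/\lvert U_0\rvert$ |
| clique | $\{(j,a),(j,a')\}$ for $a\ne a'$ | $8f$ |
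| $i$-link, $i=1,2,3$ | $\{(j,a),(v_{ji},a_i)\}$ | $2^{3+i}f$ |

There are at most $68Jf$ hyperedges and at most $17J|U|$ nodes. Add isolated nodes to reach $n$. Each block has four copies of $A$ and four of $B$, so the total weight $Z$ does not depend on $x$. Summing the table gives $Jf\le Z\le1200Jf$. Set $w=W_0/Z$ and $w'=W_{x^*}/Z$.

*Proof of (i).* Fix $\sigma\in S_n$. Give each hyperedge $e$ the cost $|W_{x^*}(e)-W_0(\sigma(e))|$. The total cost is at most $\|\sigma W_{x^*}-W_0\|_1$.

Call $e$ *broken* if $\sigma(e)$ is not a hyperedge of the same kind, where the three types of links count as different kinds. Weights of different kinds differ by a factor of at least two. Hence a broken hyperedge costs at least half its weight. A broken gadget hyperedge costs at least $1$.

Define $y\in\mathbb F_2^s$ as follows. If $\sigma(v,0)$ is a literal, let $y_v$ be its second coordinate. Otherwise let $y_v=0$. More than $J/16$ indices $j$ have $(\Lambda y)_j\ne x_j^*$. We claim that each such block costs at least $\eta f/2$. This proves (i), since $16\cdot2\cdot1200<40000$.

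If a clique edge or link of the block is broken, it alone costs at least $4f$. Otherwise, $\sigma$ maps the eight hubs of block $j$ onto the eight hubs of one block $j'$. Let $a$ satisfy $\sigma(j,a)=(j',0)$. The $i$-links force $\sigma$ to map the two literals of $v_{ji}$ onto those of $v_{j'i}$, with $\sigma(v_{ji},a_i)=(v_{j'i},0)$. It follows that $y_{v_{ji}}=a_i$ for $i=1,2,3$. Therefore $U_{j,a}$ carries $B$ in $W_{x^*}$, while $U_{j',0}$ carries $A$ in $W_0$.

Identify both copies with $U$. Let $\psi:U\to U$ agree with $\sigma$ on the nodes of $U_{j,a}$ that are mapped into $U_{j',0}$, and define it arbitrarily elsewhere. Charge each gadget hyperedge $e$ of $U_{j,a}$ with its own cost and with a fraction $|U_0|/f$ of the cost of its port's spoke.

If neither $e$ nor that spoke is broken, then $\sigma(e)$ is a gadget hyperedge through a port of $U_{j',0}$. It thus lies in $U_{j',0}$, and the charge is at least $|B(e)-A(\psi(e))|$. If one of them is broken, the charge is at least $1\ge\frac12|B(e)-A(\psi(e))|$. Summing over $e$ proves the claim.

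*A random relabeling.* For $y\in\mathbb F_2^s$, write $y|_j=(y_{v_{j1}},y_{v_{j2}},y_{v_{j3}})$. Swap the two literals of $v$ whenever $y_v=1$. Move each hub $(j,a)$, together with its copy of $U$, to $(j,a+y|_j)$. This permutation maps $W_x$ to $W_{x+\Lambda y}$.

Draw $y$ uniformly and put $z=x+\Lambda y$. Apply independent uniform elements of $\Gamma$ inside all copies of $U$ in $W_z$, and call the result $\widetilde W_x$. It is always a relabeling of $W_x$. So drawing $N$ samples from $\widetilde W_x/Z$ and applying a uniform permutation produces $P_{W_x/Z}$. We use two properties:

1. Given $z$, the blocks are independent, and the law of block $j$ depends only on $z_j$.
2. If $|S|\le\alpha J$, then $(z_j)_{j\in S}$ is uniform, whatever $x$ is.

*Proof of (ii).* The probability of a sequence $e_1,\dots,e_N$ is $Z^{-N}\,\mathbb E\prod_k\widetilde W_x(e_k)$. Given $z$, the expectation factors over the blocks. If a block contains fewer than $q$ terms of the sequence, moment matching shows that its factor does not depend on $z_j$. At most $N/q\le\alpha J$ blocks remain. By property 2, the probability does not depend on $x$.

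*Proof of (iii).* First observe independent counts $\mathrm{Poi}(\lambda\widetilde W_x(e))$. The laws of the counts of block $j$ under $z_j=0$ and $z_j=1$ are within total variation $8\cdot\alpha/16=\alpha/2$.

By (F1), the counts can be generated as follows. Mark each block independently with probability $\alpha/2$, and consult $z_j$ only for marked blocks. Given any marked set of size at most $\alpha J$, the law of the counts does not depend on $x$. By Chernoff's bound, the count laws for $x=0$ and $x=x^*$ are within total variation $e^{-\alpha J/6}$.

The total count is Poisson with mean $\lambda Z\ge2N$, independently of $\widetilde W_x$. By Chebyshev's inequality, it is at least $N$ with some probability $p_0\ge1/2$. In that event, list the sampled hyperedges in random order, keep the first $N$, and apply a uniform permutation of the nodes. Otherwise output a failure symbol. The output has law $p_0P_{W_x/Z}+(1-p_0)\delta_{\rm fail}$. Data processing gives (iii). ∎

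### A.2 Proof of Theorem 5.1

**Part (a).** The bound exceeds $2$ if $N=1$, so let $N\ge2$. Suppose that $P_w=P_{w'}$, and put $\epsilon=d_\cong(w,w')$. The average of a monomial of degree at most $N$ over the vectors $\sigma w$ is the probability of a prefix under $P_w$. Hence every polynomial of degree at most $N$ has the same average over the two orbits.

Let $\varphi(u)=(u+1/m)\log(1+mu)-u$, so that $\varphi'(u)=\log(1+mu)$ and $\varphi''(u)=1/(u+1/m)$. The function $\Phi(w)=\sum_e\varphi(w(e))$ is invariant under relabeling. By symmetry, assume $\Phi(w')\le\Phi(w)$. Put $g(e)=\log(1+mw(e))$.

For $v=\sigma w'$, apply Taylor's theorem on the union of the supports of $v$ and $w$, which has at most $2m$ elements. Together with Cauchy–Schwarz, this gives

$$0\ge\Phi(v)-\Phi(w)\ge\langle g,v-w\rangle+\sum_e\frac{(v(e)-w(e))^2}{2(v(e)+w(e)+1/m)}\ge\langle g,v-w\rangle+\frac{\epsilon^2}8.$$

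Set $\delta=\epsilon^2/(8\log(1+m))<1$. Since $0<\langle g,w\rangle\le\log(1+m)$, the whole orbit of $w'$ satisfies
$$0\le\langle g,v\rangle\le(1-\delta)\langle g,w\rangle.$$

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k=\lfloor N/2\rfloor$, and define
$$\Psi(v)=\mathsf T_k\Big(\frac{\langle g,v\rangle}{(1-\delta)\langle g,w\rangle}\Big)^2.$$
This polynomial is nonnegative, has degree at most $N$, and is at most $1$ on the orbit of $w'$. Comparing orbit averages gives $\Psi(w)\le n!$. On the other hand,
$$\Psi(w)\ge\mathsf T_k(1+\delta)^2\ge\tfrac14(1+\sqrt\delta)^{2k}\ge4^{k\sqrt\delta-1}.$$
Thus $k\sqrt\delta\le1+\log_4n!\le2n\log n$. Since $k\ge N/3$, we obtain $\epsilon\le\epsilon_0$, where $\epsilon_0$ is the bound in (a).

It remains to give an estimator. Relabel each dataset by a fresh uniform permutation, which produces $M$ independent draws from $P_w$. Output a $\hat w\in\mathcal W_r$ for which $P_{\hat w}$ is closest in total variation to their empirical law. The sample space is finite, so $\mathrm{TV}(P_{\hat w},P_w)\to0$ in probability, uniformly in $w$.

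The class $\mathcal W_r$ is compact and $w\mapsto P_w$ is continuous. So for every $\epsilon_1>\epsilon_0$, sufficiently small total variation implies $d_\cong(\hat w,w)\le\epsilon_1$. The loss is at most $2$, and therefore $R_r(\infty,N)\le\epsilon_0$.

The lower bounds use the following gadget.

**Lemma A.5 (Phase Gadget).** Let $q_1,\dots,q_d\ge2$ be pairwise coprime, with product $q\ge3$. There is a $1/(4q)$-separated gadget of rank $d$, with $|U|=\sum_iq_i$ and $f=q$, that matches moments below $q$.

*Proof.* Let $U$ be the disjoint union of the sets $\mathbb Z_{q_i}$, with the first set as the ports. Let $F$ consist of all sets with one node in each part. The Chinese remainder theorem identifies $F$ with $\mathbb Z_q$, and $\Gamma=\mathbb Z_q$ acts by simultaneous shifts. Put
$$A(k)=\tfrac32+\tfrac12\cos\frac{2k\pi}q,\qquad B(k)=\tfrac32+\tfrac12\cos\frac{(2k+1)\pi}q.$$

A monomial of degree less than $q$ in the numbers $\frac32+\frac12\cos(2k\pi/q+\vartheta)$ is a trigonometric polynomial in $\vartheta$ of degree less than $q$. Its average over any $q$ equally spaced angles is its constant term. This proves moment matching.

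For separation, reduce all angles to $[0,\pi]$. An angle $\vartheta$ of $B$ is an odd multiple of $\pi/q$, and an angle $\vartheta'$ of $A$ is an even multiple. By concavity of the sine,
$$|\cos\vartheta-\cos\vartheta'|=2\sin\frac{\vartheta+\vartheta'}2\,\sin\frac{|\vartheta-\vartheta'|}2\ge\frac{\sin\vartheta}q.$$
Thus $B(k)$ differs from every value of $A$, and from zero, by at least $\sin^2((2k+1)\pi/q)/(2q)$. For $q\ge3$, the average of this quantity over $k$ is $1/(4q)$. ∎

Lemmas A.1, A.4 and A.5 give $R_r(\infty,N)\ge1/(320000\,q)$ whenever

$$d\le r,\qquad J\ge6,\qquad17J\sum_iq_i\le n,\qquad N/\alpha\le Jq\le m/68.\tag{1}$$

**Part (b).** For every $Q\ge6$, we can choose the $q_i$ so that
$$Q/2<q\le Q,\qquad d\le\log_2Q,\qquad\sum_iq_i=O(\log^2Q).$$
Indeed, take consecutive odd primes for as long as their product $q'$ stays at most $Q$. Then add the largest power of two not exceeding $Q/q'$, unless it is $1$. This power is smaller than the next odd prime. By Chebyshev's estimate $\sum_{p\le y}\log p=\Theta(y)$ and Bertrand's postulate, all the chosen numbers are $O(\log Q)$.

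Let $u=2N/n\ge2$. For a large absolute constant $C_1$, put
$$J=\Big\lfloor\frac n{C_1\log^2u}\Big\rfloor,\qquad Q=\frac{2N}{\alpha J}.$$
If $c$ is small in terms of $C_1$, the hypothesis $N\le e^{c\sqrt n}$ gives $J\ge6$. Then $6\le Q\le(2C_1/\alpha)\,u\log^2u$, and so $\log Q=O(\log C_1\cdot\log u)$.

It follows that $17J\sum_iq_i=O(n\log^2C_1/C_1)$, which is at most $n$ for large $C_1$. Also $d\le C\log u\le r$ and $N/\alpha<Jq\le2N/\alpha\le m/68$. Hence (1) holds with $q=O(u\log^2u)$.

**Part (c).** Take $k=\lceil102N/(\alpha n)\rceil$, $(q_1,q_2)=(k,k+1)$ and $J=\lfloor n/(51k)\rfloor$. The hypothesis $N\le cn^2$ gives $J\ge6$. We have $17J(2k+1)\le n$ and $Jq\ge nk/102\ge N/\alpha$. Finally, $Jq=O(N)$, which is at most $m/68$ for small $c$. So (1) holds with $q=O((N/n)^2)$. ∎

### A.3 Proof of Theorem 5.2

**Lemma A.6 (Code Gadget).** Let $\ell\ge24$, $L=2^\ell$, $\theta\in(0,1]$ and $p=2^{-42/\alpha}$. There is a $\theta/32$-separated gadget of rank two, with $f\le L^{20}$ and $|U|\le2f/\ell$, such that
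$$\mathrm{TV}(\Pi_\lambda(A),\Pi_\lambda(B))\le1/L\le\alpha/16\qquad\text{whenever }\theta\sqrt\lambda\le p.$$

*Proof.* Let $\mathcal C\subseteq\mathbb F_2^\ell$ be the image of the matrix from Lemma A.2 with $\ell$ rows. Then $|\mathcal C|\le\sqrt L$. Any set of at most $\alpha\ell$ coordinates of a uniform codeword is uniformly distributed.

Put $T=L^{17}$ and $b=(3T+1)L\le4L^{18}$. Let $(U,F)$ be the complete bipartite graph with $b$ *rows* and $\ell$ *columns*. Then $f=b\ell\le L^{20}$ and $|U|\le2b$. The columns are the ports, and $\Gamma$ consists of all permutations of the rows.

A row labeled by $\xi\in\{0,1\}^\ell$ has weight $1+\theta\xi_i$ on its edge to column $i$. In $A$, every codeword labels $b/|\mathcal C|$ rows. In $B$, every word labels $b/L$ rows.

*Step 1: separation.* Fix $\psi:U\to U$. For a row $u$, consider the vector $\big(A(\{\psi(u),\psi(i)\})\big)_{i\le\ell}$, whose entries lie in $\{0,1,1+\theta\}$. If $\psi(u)$ is a row, this vector depends only on the label of $\psi(u)$ in $A$. So the vector takes at most $|\mathcal C|+\ell$ values as $u$ varies.

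Convert each such vector to a word by writing $1$ exactly where the entry is $1+\theta$. By (F2), at most $(2^{\ell/2}+\ell)2^{0.34\ell}\le L/2$ words lie within distance $\ell/16$ of a converted word. Thus at least half of the rows of $B$ disagree with their converted word in more than $\ell/16$ positions. Each disagreement contributes at least $\theta$, for a total of at least $\theta f/32$.

*Step 2: reduction to histograms.* The Kullback–Leibler divergence of $\mathrm{Poi}(\lambda(1+\theta))$ from $\mathrm{Poi}(\lambda)$ is at most $\lambda\theta^2$. By Pinsker's inequality, their total variation is at most $p$.

By (F1), the counts of a row labeled $\xi$ can be generated from a *pattern* in $\{0,1,?\}^\ell$ that reveals each bit of $\xi$ independently with probability $p$. Since the rows are permuted uniformly, it suffices to compare the histograms of the $b$ patterns under $A$ and $B$.

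Put $k=\alpha\ell/2$. Replace every pattern that reveals more than $k$ bits by the blank pattern $(?,\dots,?)$. Under either weighting, this changes the histogram with probability at most $b\,2^\ell p^k\le4L^{-2}$.

Introduce an indeterminate $X_\omega$ for each nonblank pattern $\omega$, and set $X_{\rm blank}=1$. For the truncated patterns, define
$$g_\xi=\sum_\omega\Pr(\omega\mid\xi)X_\omega,\qquad h_\xi=g_\xi-1,$$
$$G=\prod_{\zeta\in\mathcal C}g_\zeta,\qquad G_A=G^{L/|\mathcal C|},\qquad G_B=\prod_{\xi\in\{0,1\}^\ell}g_\xi.$$
The two truncated histograms have generating polynomials $G_A^{3T+1}$ and $G_B^{3T+1}$.

Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients. This norm is submultiplicative and equals $1$ on probability generating polynomials. The total variation between the truncated histograms is $\frac12\|G_A^{3T+1}-G_B^{3T+1}\|$.

*Step 3: smoothing by codewords.* We show that every word $\xi$ satisfies
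$$\|h_\xi G^T\|\le\beta:=L^{3/2}/\sqrt{T+1}.\tag{2}$$

First take $\zeta\in\mathcal C$. The constant term of $g_\zeta$ is at least $(1-p)^\ell\ge1/L$. So $g_\zeta=1/L+(1-1/L)\tilde g$ for a probability generating polynomial $\tilde g$. For $Y\sim\mathrm{Bin}(T+1,1/L)$, the binomial theorem gives
$$g_\zeta^{T+1}=\mathbb E\big[\tilde g^{\,T+1-Y}\big],\qquad g_\zeta^T=\mathbb E\Big[\frac Y{\mathbb EY}\,\tilde g^{\,T+1-Y}\Big].$$
Therefore
$$\|h_\zeta G^T\|\le\|g_\zeta^{T+1}-g_\zeta^T\|\le\mathbb E\,|1-Y/\mathbb EY|\le\sqrt{L/(T+1)}.$$

Now let $\xi$ be any word. Each coefficient of $h_\xi$ depends on at most $k$ coordinates of $\xi$. For $\zeta$ uniform on $\{0,1\}^\ell$, Fourier inversion gives
$$h_\xi=\sum_{S\subseteq[\ell],\,|S|\le k}\mathbb E_\zeta\Big[(-1)^{\sum_{i\in S}(\xi_i+\zeta_i)}h_\zeta\Big].$$
Each coefficient inside an expectation depends on at most $2k=\alpha\ell$ coordinates of $\zeta$. The identity therefore also holds for $\zeta$ uniform on $\mathcal C$. There are at most $L$ sets $S$, so (2) follows.

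*Step 4: cancellation.* For any $h_1,\dots,h_L$, grouping subsets by their three smallest elements gives
$$\prod_i(1+h_i)=1+\sum_ih_i+\sum_{i<j}h_ih_j+\sum_{i<j<l}h_ih_jh_l\prod_{l'>l}(1+h_{l'}).$$
Apply this identity to the $L$ factors of $G_A$ and to those of $G_B$.

The sums $\sum_ih_i$ and $\sum_ih_i^2$ agree in the two cases, because each coefficient of $h_\xi$ and of $h_\xi^2$ depends on at most $\alpha\ell$ coordinates. Hence the first three terms cancel in $G_A-G_B$. Each remaining term is a product of three factors $h_\xi$ and a probability generating polynomial. By (2),
$$\|(G_A-G_B)G^{3T}\|\le2\binom L3\beta^3\le L^3\beta^3/3.$$

Both $G_A$ and $G_B$ equal $G$ times a probability generating polynomial. Telescoping therefore yields
$$\|G_A^{3T+1}-G_B^{3T+1}\|\le\sum_{i=0}^{3T}\|(G_A-G_B)G_A^iG_B^{3T-i}\|\le(T+1)L^3\beta^3=\frac{L^{15/2}}{\sqrt{T+1}}\le\frac1L.$$
Adding the two truncation errors, the total variation is at most $1/(2L)+8/L^2\le1/L$. ∎

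We now prove the theorem. Let $\ell=\lfloor\frac1{40}\log_2(n/t)\rfloor$, which is at least $24$ for small $c$. The gadget of Lemma A.6 then has $f\le\sqrt{n/t}$, and its size does not depend on $\theta$. Put
$$\mu=\min\{m,n\ell\},\qquad J=\Big\lfloor\frac\mu{68f}\Big\rfloor,\qquad\lambda=\frac{2N}{Jf},\qquad\theta=\min\Big\{1,\frac p{\sqrt\lambda}\Big\}.$$

We have $68Jf\le m$ and $17J|U|\le34Jf/\ell\le n$. Since $\mu\ge n$ and $t\le cn$,
$$J\ge\frac{t\sqrt{n/t}}{68}-1\ge\frac{18t}\alpha.$$
In particular, $Jf\ge\mu/136$, and so $\lambda\le272N/\mu$.

Lemma A.4 gives two graphs $w,w'$ of range ratio at most $64\sqrt{n/t}$ with
$$d_\cong(w,w')\ge\frac\theta{32\cdot40000},\qquad M\,\mathrm{TV}(P_w,P_{w'})\le2e^{t-3t}\le\frac12.$$
By Lemma A.1, the risk on this pair is $\Omega(\theta)=\Omega(\min\{1,\sqrt{\mu/N}\})$. Finally, $\mu=\Omega(\min\{m,n\log(n/t)\})$. ∎

### A.4 Proof of Theorem 5.3

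By Cauchy–Schwarz, the empirical distribution of $k$ samples from a distribution with at most $m$ atoms has expected $\ell_1$ error at most $\sqrt{m/k}$. Using $D_1$ alone gives the first two bounds.

For the third bound, we may assume $N\ge2$. Let $N_0=\lfloor N/2\rfloor\ge N/3$. Let $u_i$ and $v_i$ be the empirical distributions of two disjoint groups of $N_0$ samples in $D_i$. For $\boldsymbol\sigma\in S_n^M$, put $\hat w_{\boldsymbol\sigma}=\frac1M\sum_i\sigma_i^{-1}u_i$. Define distributions on pairs $(i,e)$ by
$$Q_{\boldsymbol\sigma}(i,e)=\frac{(\sigma_i\hat w_{\boldsymbol\sigma})(e)}M,\qquad Q(i,e)=\frac{(\phi_iw)(e)}M,\qquad\hat Q(i,e)=\frac{v_i(e)}M.$$

Let $\mathcal S$ be the family of sets $\{Q_{\boldsymbol\sigma}>Q_{\boldsymbol\sigma'}\}$, and write $\|\nu\|_{\mathcal S}=\max_{S\in\mathcal S}|\nu(S)|$. Choose $\hat{\boldsymbol\sigma}$ to minimize $\|Q_{\boldsymbol\sigma}-\hat Q\|_{\mathcal S}$, and output $\hat w=\hat w_{\hat{\boldsymbol\sigma}}$. With $\boldsymbol\phi=(\phi_1,\dots,\phi_M)$,
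$$\|Q_{\hat{\boldsymbol\sigma}}-Q_{\boldsymbol\phi}\|_1=2\|Q_{\hat{\boldsymbol\sigma}}-Q_{\boldsymbol\phi}\|_{\mathcal S}\le4\|Q_{\boldsymbol\phi}-\hat Q\|_{\mathcal S}\le2\|Q_{\boldsymbol\phi}-Q\|_1+4\|Q-\hat Q\|_{\mathcal S}.$$
Since $\|Q_{\boldsymbol\phi}-Q\|_1=\|\hat w_{\boldsymbol\phi}-w\|_1$, it follows that
$$d_\cong(\hat w,w)\le\frac1M\sum_i\|\hat\sigma_i\hat w-\phi_iw\|_1=\|Q_{\hat{\boldsymbol\sigma}}-Q\|_1\le3\|\hat w_{\boldsymbol\phi}-w\|_1+4\|Q-\hat Q\|_{\mathcal S}.$$

The vector $\hat w_{\boldsymbol\phi}$ is the empirical distribution of $MN_0$ samples from $w$. Its expected error is at most $\sqrt{m/(MN_0)}$.

Given the $u_i$, the family $\mathcal S$ is fixed and has at most $(n!)^{2M}$ members. Each $\hat Q(S)$ is an average of $MN_0$ independent indicators and has mean $Q(S)$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\|Q-\hat Q\|_{\mathcal S}\le\sqrt{\frac{\log(2(n!)^{2M})}{2MN_0}}\le\sqrt{\frac{n\log n}{N_0}}.$$
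The theorem follows from $3\sqrt3\le6$ and $4\sqrt3\le7$. ∎

### A.5 Proof of Theorem 5.4

Theorem 5.3 gives the upper bound. Theorem 5.2 with $t=n^{1-\gamma}$ gives
$$R_r(M,N)\ge R_2(M,N)\ge c\sqrt\gamma\,\min\Big\{1,\sqrt{\min\{m,n\log n\}/N}\Big\}.$$
If $m\le33n\log n$, then $\sqrt{m/(MN)}\le6\sqrt{\min\{m,n\log n\}/N}$, and the proof is complete.

Otherwise, put $k=\lfloor m/2\rfloor\ge16n\log n$ and $\theta=\min\{1/2,\sqrt{k/(64MN)}\}$. Fix $2k$ distinct hyperedges $e_i^\pm$ of size at most $r$. For $z\in\{\pm1\}^k$, define $w_z(e_i^\pm)=(1\pm\theta z_i)/(2k)$. The distance $\|w_z-w_{z'}\|_1$ is $2\theta/k$ times the Hamming distance between $z$ and $z'$.

For fixed $z$ and $\sigma$, the set of $z'$ with $\|\sigma w_z-w_{z'}\|_1\le\theta/4$ has Hamming diameter at most $k/4$. By Hoeffding's inequality, it has at most $2^ke^{-k/8}$ elements. Greedy selection therefore gives at least $e^{k/8}/n!\ge e^{k/16}$ worlds whose pairwise $d_\cong$-distances exceed $\theta/4$.

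Let all perception mappings be the identity. The divergence of each $w_z$ from the uniform distribution on the $2k$ hyperedges is at most $\theta^2$. By Fano's inequality, every test among the selected worlds has average error probability at least
$$1-\frac{MN\theta^2+\log2}{k/16}\ge\frac12.$$
Applying this to the selected world nearest to the estimate gives
$$R_r(M,N)\ge\theta/16=\Omega\big(\min\{1,\sqrt{m/(MN)}\}\big).$$
Taking the larger of the two lower bounds proves the theorem. ∎
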